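# Minimal Order of Linear Persistence Filters for Derivative-Free Observers of Oscillatory Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many filter states an observer needs when its measurement is scaled by a known, singular, persistently exciting gain that may not be differentiated. The observers considered are linear. Their coefficients are arbitrary continuous functions of the current gain and of the state of a stable linear filter driven by a function of the gain. The plants have a single output, even order $n\ge4$, and eigenvalues with a common real part and rationally independent frequencies. For these plants, exactly $n^2/2+1$ filter states are needed to guarantee an improvement on the open-loop rate for all persistently exciting gains. With fewer states, smooth periodic gains defeat every design. With that many, a Kalman-type observer attains any prescribed rate. The reduction in order offered by persistence filters is therefore lost entirely, within this class, when derivatives of the gain are unavailable.

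## I. Introduction

Singular, time-varying measurement gains arise whenever a sensor is available only part of the time. A reversible transducer cannot sense while it actuates, and a sensor shared among subsystems serves each in turn. The schedule is known as it unfolds, but may be irregular. A model for these situations is

$$\dot x=Ax+u,\qquad y=g(t)Cx,\qquad x\in\mathbb R^n,\quad y\in\mathbb R,\tag{1}$$

where $g$ may vanish over whole intervals.

Srikant and Akella [1], building on [2], treat (1), its multi-output version and the dual control problem with the persistence filter

$$\dot R=-\lambda R+g^k(t).\tag{2}$$

One scalar filter per block of a canonical form yields an assignable exponential rate, without knowledge of the excitation constants. They point out that their observer has lower order than the Kalman filter, which propagates $n(n+1)/2$ matrix entries. However, their gain must have $n-1$ bounded derivatives, and their augmented states involve derivatives of it. The Kalman filter uses only the value of $g$.

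It is natural to seek both advantages by adding a few linear filters to (2), for instance approximate differentiators. This article shows that such an improvement is impossible in general. Suppose that $n\ge4$ and that $A$ has eigenvalues $a\pm i\omega_j$ with rationally independent $\omega_j$. Consider any linear observer whose coefficients depend continuously on $g$ and on at most $n^2/2$ stable linear filter states. For every $a'<a$, some smooth periodic gain gives its error dynamics a growth rate above $a'$. One more filter state permits every decay rate. Nonlinear filter dynamics are outside the scope of this result.

The stability of persistently excited systems goes back to Morgan and Narendra [3]. Constant feedback gains for neutrally stable systems and the double integrator were obtained by Chaillet et al. [4]. The closest earlier negative result is due to Chitour and Sigalotti [5], who show for planar systems that constant gains achieve only bounded rates when the excitation is weak. By duality, this concerns observers with no filter states. Once filters are present, the schedule that is meant to defeat the observer also informs it, and this is the main difficulty here.

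A recent lower bound on a number of filters is given by Ran-Milo, Assos and Hazan [6]. Their bound is linear, and concerns predictors formed as bounded linear combinations of filtered inputs and outputs. We know of no earlier bound on the order of the filter that generates an observer gain.

Section II proves the lower bound. Section III shows that a classical observer attains it. Section IV illustrates the result on a flexible structure, and Section V concludes.

Throughout, a *gain* is a measurable function $g:\mathbb R\to[0,1]$. It is $(T,\mu)$-persistently exciting (PE) if $\int_t^{t+T}g\ge\mu>0$ for all $t$. For such functions, $g$ is PE if and only if $g^2$ is.

## II. Linear Filter Banks for Observation of Oscillatory Systems

### A. Observer Structure

The following is assumed for the rest of the paper.

**Assumption.** The pair $(A,C)$ is observable, $n=2N\ge4$, and the eigenvalues of $A$ are $a\pm i\omega_1,\dots,a\pm i\omega_N$, where the $\omega_j>0$ are linearly independent over $\mathbb Q$.

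A *filter bank of order $d$* is a system

$$\dot R=FR+\phi(g),\qquad R\in\mathbb R^d,\tag{3}$$

with $F$ Hurwitz and $\phi:[0,1]\to\mathbb R^d$ continuous. Its steady state is $R_g(t)=\int_0^\infty e^{Fs}\phi(g(t-s))\,ds$. Let $\mathcal R$ be the set of all values $R_g(t)$ for PE gains $g$.

The observers considered are

$$\begin{aligned}\dot{\hat x}&=A\hat x+u+L_1(y-gC\hat x)+M_1\chi,\\ \dot\chi&=L_2(y-gC\hat x)+M_2\chi.\end{aligned}\tag{4}$$

Here $L_i$ and $M_i$ are continuous functions of $(R,g)\in\mathcal R\times[0,1]$. They may be unbounded, as $g^{k-1}/R$ is. The auxiliary state $\chi$ may have any finite dimension, including zero, and is not counted in $d$. The error $E=(x-\hat x,\chi)$ obeys

$$\dot E=\mathcal M(R,g)E,\qquad \mathcal M=\begin{bmatrix}A-gL_1C&-M_1\\ gL_2C&M_2\end{bmatrix}.\tag{5}$$

### B. Transformation to Relaxed, Time-Reversed Dynamics

Translate $R$ so that $\phi(0)=0$, and put $\beta=\phi(1)$. Fast switching between $g=0$ and $g=1$, with local average $v\in[0,1]$, leads to the relaxed dynamics

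$$\dot R=FR+\beta v,\qquad \dot E=\big[(1-v)\mathcal M(R,0)+v\mathcal M(R,1)\big]E.\tag{6}$$

Write $\bar R_v$ for its steady state and $\Phi_v$ for the corresponding transition matrix of $E$.

If $v$ is PE, then $\bar R_v(t)\in\mathcal R$. Indeed, on each of a succession of windows, Lyapunov's convexity theorem replaces $v$ by a $\{0,1\}$-valued gain with the same integral and the same contribution to $\bar R_v(t)$. When working with (6), we restrict to the controllable subspace of $(F,\beta)$, which can only lower $d$.

For fixed $(T,\mu)$, the PE gains form a weak-* compact set. Hence their values $\bar R_v(t)$ form a compact subset of $\mathcal R$. Since a nonzero analytic function cannot vanish on a set of positive measure, there is also $c>0$ such that all these gains satisfy

$$\int_0^T e^{Fs}\beta\beta^Te^{F^Ts}\,v(t-s)\,ds\ge cI.\tag{7}$$

The first lemma reduces the problem to (6). Its semigroup argument is of the kind used for the Berger–Wang theorem [7].

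**Lemma II.1.** *Suppose that a $(T,\mu)$-PE gain $v\le1/2$ satisfies*

$$\limsup_{s\to\infty}s^{-1}\log\|\Phi_v(0,-s)\|>a'.\tag{8}$$

*Then there is a periodic, $C^\infty$, $(2T,\mu/4)$-PE gain $g$ for which (5), with $R=R_g$, has a Floquet exponent of real part greater than $a'$.*

*Proof.* Multiply every transition matrix over a time $t$ by $e^{-a't}$. Put $R^j=\bar R_v(-j)$. For $0\le i\le j$, let $\Phi_{ij}$ be the scaled transition matrix from time $-j$ to time $-i$.

Any $R^i$ can be steered to any $R^j$ in a fixed time $T'\ge2T$. Replaying the restriction of $v$ to $[-j-T',-j]$ misses the target by $O(\|e^{FT'}\|)$. For large $T'$, (7) allows the miss to be removed by multiplying the last $T$ time units of the gain by a function with values in $[1/2,3/2]$. The concatenated gains are $(2T,\mu/2)$-PE, so the filter stays in a fixed compact subset of $\mathcal R$.

Let $P_j$ and $Q_j$ be the scaled transition matrices of these connections from $R^0$ to $R^j$ and from $R^j$ to $R^0$. They and their inverses are uniformly bounded. Let $\mathcal S$ be the semigroup generated by the matrices $Q_i\Phi_{ij}P_j$. Each of its elements is the scaled monodromy matrix of (6) for a periodic $(2T,\mu/2)$-PE gain.

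Suppose that all elements of $\mathcal S$ have spectral radius at most one. Put $\mathcal S$ in block triangular form over $\mathbb C$, with irreducible diagonal blocks. By Burnside's theorem, each diagonal block semigroup spans its full matrix algebra. Its traces are bounded, so it is bounded. The matrices

$$P_i^{-1}\Phi_{ij}P_j=(Q_iP_i)^{-1}(Q_i\Phi_{ij}P_j)$$

are therefore block triangular with uniformly bounded diagonal blocks. They multiply as transition matrices and are uniformly bounded for $j=i+1$. Thus $\|\Phi_{0j}\|$ grows at most polynomially, contradicting (8).

Some periodic relaxed gain consequently has a Floquet exponent of real part greater than $a'$. Approximate it weak-* by smooth gains of the same period that take values in $\{0,1\}$ outside sets of vanishing measure. The steady states of (3) converge uniformly. Together with their limit they lie in a compact subset of $\mathcal R$. The coefficients of (5) thus converge weak-* to those of (6), and the monodromy matrices converge. The window integrals of the gains converge uniformly, which completes the proof. ∎

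Now reverse time, $s=-t$, and regard $v$ and $R$ as functions of $s$. The steady state is the unique solution, bounded for $s\ge0$, of

$$R'=-FR-\beta v.\tag{9}$$

Let $p(s)$ consist of the first $n$ components of an adjoint solution $\Phi_v(0,-s)^T\pi_0$. By (5) and (6), $p'=A^Tp+vC^Tw$ for a locally bounded scalar function $w$.

Let $\mathcal Q$ be the real span of the functions $\cos\omega_js$ and $\sin\omega_js$. Give it the Euclidean norm of the coefficients, scaled so that each evaluation functional $\mathrm{ev}_s$ has norm one. Time translations are isometries. By observability, each $q\in\mathcal Q$ has the form $q(s)=e^{as}Ce^{-As}x_0$ for a unique $x_0$. Define $\zeta(s)\in\mathcal Q^*$ by $\zeta(s)[q]=p(s)^Te^{-As}x_0$. Then

$$\zeta'(s)[q]=e^{-as}w(s)\,v(s)\,q(s),\qquad |p(s)|\ge ce^{as}|\zeta(s)|.\tag{10}$$

An ideal impulse of $v$ at a zero of $q$ would leave $\zeta[q]$ unchanged. A PE gain needs bursts of positive duration, so the zero will have to be moved along with the current time. The obstacle is that (9) must remain bounded, which constrains the motion of $q$. These constraints are counted next.

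### C. Impulse Responses Divisible by an Output

Let $\mathcal F$ be the space of functions $\nu^Te^{Fs}\beta$. Identify it with $\mathbb R^d$ through $\nu$, so that $\langle f,e^{F\sigma}\beta\rangle=f(\sigma)$.

Let $\mathcal E$ be the ring of complex exponential polynomials. The functions $z_j=e^{i\omega_js}$ generate a Laurent polynomial ring $\Lambda\subset\mathcal E$. The ring $\mathcal E$ is a free $\Lambda$-module with basis $s^le^{\gamma s}$, where $l\ge0$ and $\gamma$ runs through representatives of $\mathbb C/\sum_j i\omega_j\mathbb Z$. For finite $D\subset\mathbb Z^N$, let $\Lambda(D)$ be the span of the monomials with exponents in $D$. Since $\mathcal F_{\mathbb C}$ is spanned by functions $s^le^{\lambda s}$, there are distinct basis elements $b_\iota$ such that

$$\mathcal F_{\mathbb C}=\bigoplus_\iota b_\iota\Lambda(D_\iota),\qquad d=\sum_\iota|D_\iota|.\tag{11}$$

Consider $q=\sum_j(\alpha_j^+z_j+\alpha_j^-z_j^{-1})$ with nonzero complex coefficients. Degrees in each variable add under multiplication. Hence the quotients $f/q^m$, for $f\in\mathcal F_{\mathbb C}\cap q^m\mathcal E$, lie in a fixed finite-dimensional space and vanish for $m$ above a fixed bound. They form the kernel of a matrix that is polynomial in $q$. The dimension of this kernel is minimal on a nonempty Zariski open set, and the kernel varies analytically there.

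Let $k_N(D)$ be the minimal dimension of $\Lambda(D)\cap q\Lambda$, and put $k_*=\sum_\iota k_N(D_\iota)$. Define

$$\psi_N(k)=2Nk-\binom k2-\min(k,N)+1.$$

When the quotients are monomials, the next lemma counts the lattice neighbours of $k$ points, a classical isoperimetric question (cf. [8]). Here the quotients are arbitrary.

**Lemma II.2.**

1. *If $1\le k\le k_N(D)$, then $|D|\ge\psi_N(k)$.*
2. *If $k_*\ge n-1$, then $d\ge n^2/2$. Equality requires the eigenvalues of $F$ to be simple and non-real, with a common real part.*

*Proof.* Part 1 is proved by induction on $N\ge1$. For $N=1$, no monomial is a multiple of $q$, so $|D|\ge k+1\ge\psi_1(k)$.

For $N\ge2$, slice $D$ into sets $D_l$ according to the degree $l$ in $z_N$. Choose $q_0$ in the other variables attaining $k_{N-1}(D_l)$ for every $l$. Put $q_t=q_0+t(z_N+z_N^{-1})$. For $t\neq0$ there is a $k$-dimensional space $H_t$ with $q_tH_t\subset\Lambda(D)$. Along a sequence $t\to0$, these spaces converge in a Grassmannian to a space $H_0$ with $q_0H_0\subset\Lambda(D)$.

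Choose $k$ monomials whose coefficients are coordinates on $H_0$, and hence on nearby $H_t$. Let their degrees in $z_N$ be $l_1<\dots<l_r$, with multiplicities $k_1,\dots,k_r$. The degree-$l_i$ parts of elements of $H_0$ span a space of dimension at least $k_i$. By induction, $|D_{l_i}|\ge\psi_{N-1}(k_i)$.

If $t\ne0$ and $q_th$ has no terms of degree above $l_r$, then $h$ has none of degree $l_r$. The projection of $q_tH_t$ onto degrees above $l_r$ therefore has rank at least $k_r$, so $D$ has at least $k_r$ points there. Likewise it has at least $k_1$ points below degree $l_1$. Thus

$$|D|\ge k_1+k_r+\sum_{i=1}^r\psi_{N-1}(k_i).\tag{12}$$

Let $\Delta$ be the right side of (12) minus $\psi_N(k)$. For $r=1$, $\Delta=\min(k,N)-\min(k,N-1)\ge0$. For $r=2$,

$$\Delta=(k_1-1)(k_2-1)+\min(k,N)-\min(k_1,N-1)-\min(k_2,N-1).$$

This is nonnegative if $k\le N$. If $k>N$, assume $k_1\le k_2$. Then $k_2\ge2$ and the last three terms total at least $1-k_1$, so again $\Delta\ge0$.

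Finally, inserting a middle part $m\ge1$ into a sequence with sum $k\ge2$ increases $\Delta$ by

$$(k-2)m+\min(k+m,N)-\min(k,N)-\min(m,N-1)+1.$$

This is positive for $k\ge3$. For $k=2$ it equals $\min(m,N-2)-\min(m,N-1)+1\ge0$. Part 1 follows.

For part 2, note that $\psi_N(2N-1)=2N^2$ and that, for $k,l\ge1$,

$$\psi_N(k)+\psi_N(l)-\psi_N(k+l)\ge kl+1-k>0.$$

Choose nonnegative integers $k_\iota\le k_N(D_\iota)$ with sum $2N-1$, and apply part 1 to the positive ones. This gives $d\ge2N^2$, with equality only if (11) has a single summand. Since $\mathcal F$ is closed under differentiation, that summand contains no power of $s$. The eigenvalues of $F$ are then simple with a common real part, so at most one is real. Their number is even, so none is real. ∎

For $q\in\mathcal Q$, put $W_q=\mathcal F\cap q\mathcal E$. Let $U\subset\mathcal Q$ consist of those $q$ whose $N$ amplitudes are nonzero and distinct, and for which every $\mathcal F\cap q^m\mathcal E$ has minimal dimension. The set $U$ is open, dense, and invariant under scaling and time translation. On it, $\dim W_q=k_*$.

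Fix $q_*\in U$, and let $\mathbb T$ be the torus of all $q$ with the same amplitudes. By Kronecker's theorem, every translation orbit in $\mathbb T$ is dense. The complement of $U$ is closed and invariant, so $\mathbb T\subset U$. Scale $q_*$ so that some $q\in\mathbb T$ has $q(0)=0$ and $q'(0)=2$, and define

$$Z(q)=\{s>0:\ q(s)=0,\ |q'(s)|>1\}.$$

Part 2 of the next lemma is a real-zero analogue of Ritt's division theorem [9].

**Lemma II.3.** *Let $q\in\mathbb T$.*

1. *If $\eta\in\mathcal Q\setminus\mathbb Rq$ and $h\in\mathcal E\setminus q\mathcal E$, then $\eta h\notin q\mathcal E$.*
2. *The set $Z(q)$ is unbounded, and every $f\in\mathcal E$ vanishing on it lies in $q\mathcal E$.*
3. *If $k_*\le n-2$, no nonzero element of $W_q$ is divisible by $q^2$.*

*Proof.* First, $q$ is irreducible in $\Lambda$. Write $z_1q=\alpha_1^+z_1^2+q_0z_1+\alpha_1^-$. A proper factorization would have two linear factors whose roots are units, that is, scalar multiples of monomials. Then $q_0$ would consist of two terms with product $\alpha_1^+\alpha_1^-$. This requires $N=2$ and equal amplitudes, which is excluded.

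By degrees, $q$ divides no element of $\mathcal Q\setminus\mathbb Rq$. Part 1 follows because $q$ is prime and $\mathcal E$ is free over $\Lambda$.

For part 2, write $f$ as a sum of terms $s^le^{\gamma s}P(s)$ with distinct pairs $(\gamma,l)$, real $\gamma$, and trigonometric polynomials $P$. It suffices to show that $q$ divides the coefficient $P$ of the fastest-growing term, since that term can then be subtracted.

Choose a basis of the group generated by the $\omega_j$ and the frequencies of $P$. This represents $P$ as a function $\hat P$ along a dense linear flow on a torus $\mathbb T'$, which maps onto the phase torus of $q$ by a homomorphism $\varpi$. Let $\Sigma$ be the nonempty set of phases at which $q=0$ and $|q'|>1$. The flow is transverse to $\varpi^{-1}\Sigma$, so its crossings accumulate at every point of that set as $s\to\infty$. In particular, $Z(q)$ is unbounded. Since $P(s)\to0$ along $Z(q)$, the function $\hat P$ vanishes on $\varpi^{-1}\Sigma$.

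Averaging against the characters of $\ker\varpi$ splits $\hat P$ into components that also vanish there. Each component is a character times an element of $\Lambda$ vanishing on $\Sigma$. Locally, $\Sigma$ is an analytic graph over $N-1$ real phases. By continuation to complex phases, that element of $\Lambda$ vanishes on an open subset of the irreducible hypersurface $q=0$. It is therefore divisible by $q$.

For part 3, suppose that $q^mh\in\mathcal F$ with $m\ge2$ and $h\notin q\mathcal E$. Since $q\in U$, for every $\eta\in\mathcal Q$ there is an analytic family $(q+t\eta)^mh_t\in\mathcal F$ with $h_0=h$. Differentiation at $t=0$ gives

$$q^{m-1}\big(m\eta h+q\,\partial_th_t|_{t=0}\big)\in W_q.$$

Let $\eta$ run through a basis of a complement of $\mathbb Rq$. By part 1, these $n-1$ elements are independent, so $k_*\ge n-1$. ∎

### D. Construction of a Reference Schedule

Assume in this subsection that $k_*\le n-2$. Constants denoted by $c$ or implied by $O(\cdot)$ now depend only on the plant, $F$, $\beta$ and $q_*$.

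Enumerate $Z(q_*)$ as $s_1<s_2<\cdots$. The gaps are bounded below because $q_*''$ is bounded. They are bounded above because $\mathbb T$ is compact, each $Z(q)$ is nonempty, and its points persist under perturbation. For $q$ near $q_*$, these zeros continue to zeros $s_i(q)$ that are Lipschitz in $q$, uniformly in $i$.

By Lemma II.3, the vectors $e^{F\sigma}\beta$ with $\sigma\in Z(q)$ span $W_q^\perp$ for $q\in\mathbb T$. Compactness and the constancy of $\dim W_q$ give an integer $J$ with the following property.

**(S)** For $q$ near $q_*$ and every $j$, each vector $X\perp W_{q(s_j+\cdot)}$ is a combination of the vectors $e^{F(s_i(q)-s_j)}\beta$, $j<i\le j+J$, with coefficients $O(|X|)$.

Let $\Pi_q$ be the orthogonal projection onto $W_q$. For $R\perp W_q$, define $B_{q,R}:\mathcal Q\to W_q$ by

$$B_{q,R}\,\eta=\frac{d}{dt}\Big|_{t=0}\Pi_q\Pi_{q+t\eta}R.$$

Suppose that $R=\sum_i m_ie^{F\sigma_i}\beta$ with bounded $m_i$ and distinct $\sigma_i\in Z(q)$. For $f=qh\in W_q$, write $\Pi_{q+t\eta}f=(q+t\eta)h_t$ and differentiate to obtain

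$$\langle f,B_{q,R}\,\eta\rangle=\sum_i m_i\,\eta(\sigma_i)h(\sigma_i).\tag{13}$$

**Lemma II.4.** *There is $c_0>0$ with the following property. For any sequence of unit functionals $\ell_j\in\mathcal Q^*$, there are masses $m_i^*\in[1,2]$ such that, with*

$$q_j^*=q_*(s_j+\cdot),\qquad R_j^*=\sum_{i>j}m_i^*e^{F(s_i-s_j)}\beta,$$

*the map $(\ell,B_{q_j^*,R_j^*}):\mathcal Q\to\mathbb R\times W_{q_j^*}$ is onto, with least singular value at least $c_0$, for every $j$ and both $\ell=\mathrm{ev}_0$ and $\ell=\ell_j$.*

*Proof.* The case $k_*=0$ is immediate. Otherwise fix $q\in\mathbb T$ and a unit functional $\ell$. For $l=1,\dots,k_*$, choose $\eta_l\in\ker\ell$, $qh_l\in W_q$ and $\sigma_l\in Z(q)$ such that $\eta_l$ and $h_l$ vanish at $\sigma_1,\dots,\sigma_{l-1}$ but not at $\sigma_l$.

To see that this is possible, note that the candidates for $\eta_l$ form a space of dimension at least $n-l\ge2$, so one lies outside $\mathbb Rq$. There is also a nonzero candidate for $h_l$. By the three parts of Lemma II.3, their product does not vanish on all of $Z(q)$.

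Normalize $\eta_l$ and $qh_l$ to unit length. Both $\det[\eta_l(\sigma_{l'})]$ and $\det[h_l(\sigma_{l'})]$ are nonzero. These choices can be continued locally in $(q,\ell)$. By compactness, after enlarging $J$, they can always be made among the first $J$ points of $Z(q)$, with the product of the determinants at least $c$ in modulus.

For each $j$ and each of its two functionals, apply this to $q_j^*$ and form

$$P(m)=\det\Big[\sum_{i>j}m_i\,\eta_l(s_i-s_j)\,h_{l'}(s_i-s_j)\Big]_{l,l'}.$$

The sums have uniformly exponential tails, since $h=(qh)'/q'$ on $Z(q)$. By the Cauchy–Binet formula, $P$ is affine in each mass and homogeneous of degree $k_*$. Some monomial in $m_{j+1},\dots,m_{j+J}$ has coefficient at least $c$ in modulus. This coefficient is an iterated difference of $P$. Hence, whatever the later masses are, the maximum of $|P|$ over these $J$ masses in $[1,2]$ is at least $2^{-k_*}c$.

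Set $m_i=1$ for $i>I$, and choose $m_I,m_{I-1},\dots$ in turn. When $m_i$ is chosen, at most $2J$ polynomials have $j<i\le j+J$. For each, take a maximizer of $|P|$ over the masses not yet fixed, and vary only $m_i$. An affine function on $[1,2]$ has modulus below $\theta$ times its maximum modulus on a set of length at most $2\theta$. With $\theta=1/(5J)$, some value of $m_i$ therefore retains a fraction $\theta$ of all these maxima.

At the end, $|P(m)|\ge\theta^J2^{-k_*}c$ whenever $j\le I-J$. A pointwise convergent subsequence as $I\to\infty$ gives this bound for all $j$. The operators $B$ are uniformly bounded, so (13) gives the claim. ∎

Let $\mathcal X$ be the set of triples $(q,R,\ell)$ with $q\in\mathbb T$, $R\perp W_q$ and $|\ell|=1$ that satisfy the singular value bound of Lemma II.4, with $R$ in a fixed closed ball containing all possible $R_j^*$. This set is compact and independent of the sequence $\ell_j$.

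Near each point of $\mathcal X$, apply the implicit function theorem, varying $q$ in a fixed $(k_*+1)$-dimensional subspace on which $(\ell,B_{q,R})$ is invertible. This gives an analytic map $\Theta(q,R,\ell,\vartheta)\in\mathcal Q$, defined for $\vartheta$ near $\ell(q)$, such that

$$R\perp W_\Theta,\qquad \ell(\Theta)=\vartheta.\tag{14}$$

Moreover, $\Theta=q$ whenever $q$ already satisfies both conditions. Fix finitely many such maps, restricted to compact subsets of their domains, so that each ball of some fixed radius about a point of $\mathcal X$ is served by one of them. Let $\kappa\ge1$ be a common Lipschitz constant.

The last tool is a Bernstein inequality for analytic families. The Noetherian argument is standard (cf. [10]).

**Lemma II.5.** *Let $q(t,\pi)\in\mathcal Q$ be analytic near $\{0\}\times\mathcal P$, where $\mathcal P$ is a compact set of finite-dimensional parameters. There is $c_1\in(0,1)$ such that, for all sufficiently small $\rho>0$, all $\pi\in\mathcal P$ and all $\zeta\in\mathcal Q^*$, the function $\xi(t)=\zeta[q(t,\pi)]$ satisfies*

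$$\max_{\rho/2\le t\le\rho}|\xi(t)|\ge c_1\big(|\xi(0)|+\rho|\xi'(0)|\big).$$

*Proof.* The ring of analytic germs at $(0,\pi)$ is Noetherian. Locally, therefore, $\partial_t^Mq=\sum_{i<M}a_i\,\partial_t^iq$ for some $M\ge2$ and scalar analytic functions $a_i$. Every $\xi$ solves this equation.

After time is rescaled by $\rho$, the coefficients are $O(\rho)$. On $[0,1]$, the solution then differs from its Taylor polynomial of degree $M-1$ by $O(\rho)$ times the norm of its initial data. The maximum modulus of that polynomial on $[1/2,1]$ is a norm on those data. A finite cover of $\mathcal P$ completes the proof. ∎

### E. Destabilizing Gain Design

The lower bound is stated below. Its proof builds the offending gain one burst at a time.

**Theorem II.1.** *Consider the plant (1) under the Assumption, a filter bank (3) of order $d\le n^2/2$, and any observer (4). For every $a'<a$ there is a periodic $C^\infty$ gain $g\not\equiv0$ such that the error dynamics (5), with $R=R_g$, have a Floquet exponent of real part greater than $a'$. In particular, if $a>0$, some such gain makes (5) exponentially unstable.*

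*If $d<n^2/2$, the PE constants of $g$ can be chosen to depend only on the plant, the filter bank and $a'$.*

**Note II.1.** The gain is PE and all its derivatives are bounded, so it meets the hypotheses of [1]. The filter runs in its periodic steady state. For the scalar filter (2), this amounts to one admissible choice of $R(0)>0$.

*Proof.* By Lemma II.1, it suffices to find a PE gain $v\le1/2$ satisfying (8).

**The case $k_*\ge n-1$.** By Lemma II.2, $d=n^2/2$, and every nonzero $f\in\mathcal F$ is an exponential times a trigonometric polynomial of mean zero. Every such $f$ changes sign on $[0,\infty)$. The convex cone of vectors $\int_0^\infty e^{Fs}\beta v_1(s)\,ds$, with $v_1\ge0$ bounded, thus lies in no half-space and equals $\mathbb R^d$.

Choose $v_1$ with $\int_0^\infty e^{Fs}\beta(1+v_1)\,ds=0$. Scaling $1+v_1$ into $[0,1]$ shows that $0\in\mathcal R$. For constant $v\to0^+$, the matrix in (6) therefore tends to $\mathcal M(0,0)$, which is block triangular with $A$ as a diagonal block. A small constant $v$ satisfies (8).

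**The case $k_*\le n-2$.** Choose a large integer $K$ and a $K$-periodic sequence $\ell_j$ that runs through a $1/(4\kappa)$-net of the unit sphere of $\mathcal Q^*\cong\mathcal Q$. Next choose a small $\delta>0$, and then $\varepsilon>0$ with $K\sqrt\varepsilon$ much smaller than $\delta$.

The construction proceeds in reversed time, in steps $j=1,2,\dots$. During step $j$, time is measured by $\tau=s-s_j$, and elements of $\mathcal Q$ and $\mathcal Q^*$ are translated accordingly. Let $m_i^*$ be given by Lemma II.4 for the translated $\ell_j$.

Each step will place a burst with $\int v\ge\varepsilon/2$ near $s_j$, and we set $v=1/2$ for $s<0$. The PE constants are thus known in advance and do not depend on $L_i$ or $M_i$. Extend these coefficient functions from the corresponding compact subset of $\mathcal R$ to bounded continuous functions on $\mathbb R^d$. The adjoint can then be integrated while $v$ is being chosen. Once $R$ is shown to be bounded, it is the steady state, and the extension has played no role.

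Before step $j$, the construction holds a function $q$ and masses $m_i$ such that

$$R(s)=\varepsilon\sum_{i\ge j}m_ie^{F(s_i(q)-s)}\beta,\qquad |q-q_*|\le4\kappa^2\delta,\qquad |m_i-m_i^*|=O(\delta).\tag{15}$$

In particular, $m_i\in[1/2,3]$. At $s=0$, take $q=q_*$ and $m=m^*$, define $R(0)$ by (15), and choose the adjoint so that $\zeta(0)[q_*]\ne0$. Between bursts set $v=0$, which preserves (15) by (9). Each step has three parts.

*(a) The burst.* The burst starts at $\tau_0=s_j(q)-s_j$. Its remaining mass $r$ satisfies $r(\tau_0)=m_j$ and $r'=-v/\varepsilon$, and the burst ends when $r=0$. Define

$$\tilde R=e^{F\tau}(R/\varepsilon-r\beta),\qquad\text{so that}\qquad \tilde R'=-rFe^{F\tau}\beta.\tag{16}$$

By (15), $\tilde R(\tau_0)\perp W_q$, and $(q,\tilde R(\tau_0))$ lies within $O(\delta)$ of $(q_j^*,R_j^*)$. Put

$$q_\tau=\Theta(q,\tilde R(\tau),\mathrm{ev}_\tau,0),\qquad \xi(\tau)=\zeta(\tau)[q_\tau].$$

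Then $q_{\tau_0}=q$ and $q_\tau(\tau)=0$. By (10), the observer's term drops out of the derivative of $\xi$, leaving $\xi'=\zeta[\partial_\tau q_\tau]$. Hence $\xi$ is $C^1$, even across switches of $v$.

If $v=0$ from some time $\tau_1$ onward, then $\zeta$ and $r$ are constant and

$$\tilde R(\tau)=\tilde R(\tau_1)+r\,(e^{F\tau_1}-e^{F\tau})\beta.$$

Lemma II.5 thus applies to $\xi$, with parameters $(q,\tilde R(\tau_1),r,\tau_1)$.

Introduce a budget $\rho$ with $\rho(\tau_0)=\sqrt\varepsilon$, and put

$$\Gamma=8/c_1,\qquad \gamma=(1-\sqrt\varepsilon)\sqrt\varepsilon\,|\xi(\tau_0)|.$$

While $\rho|\xi|>\gamma$, set $v=1/2$ and $\rho'=\Gamma$. If $\rho|\xi|$ falls to $\gamma$ while $r>0$, its left derivative is nonpositive, so $|\xi'|\ge\Gamma|\xi|/\rho$. At that moment pause, setting $v=0$. (Switching off while the state is being driven rapidly toward zero is in the spirit of [5].)

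By Lemma II.5, $|\xi|$ reaches four times its present value within time $\rho/2$. When it first does, halve $\rho$ and resume. At that point $\rho|\xi|=2\gamma$.

The total time with $v=1/2$ is at most $2\varepsilon m_j\le6\varepsilon$. Each pause lasts no longer than the amount then deducted from $\rho$, and these deductions total at most $\sqrt\varepsilon+6\Gamma\varepsilon$. Infinitely many pauses would force $\rho\to0$, and hence $|\xi|=\gamma/\rho\to\infty$, along their starting times. This is impossible in bounded time for a linear adjoint equation with bounded coefficients.

The burst therefore ends after finitely many switches and lasts $O(\sqrt\varepsilon)$, so all arguments stay in the domain of $\Theta$. Replace $q$ by the final $q_\tau$. Both $q$ and $\tilde R$ have moved by $O(\sqrt\varepsilon)$, and

$$|\zeta[q]|\ge\frac{\gamma}{\sqrt\varepsilon+6\Gamma\varepsilon}=\big(1-O(\sqrt\varepsilon)\big)|\xi(\tau_0)|.\tag{17}$$

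*(b) Recentring.* This part takes no time and prevents the small motions of $q$ from accumulating. Group the steps into rounds of $K$, and write $\Delta=|q-q_*|$. If $\Delta\le3\kappa^2\delta$ at the start of a round, no recentring is done in that round.

Otherwise select one step $j$ of the round for which $\ell_j$ is within $1/(4\kappa)$ of $(q-q_*)/\Delta$. After its burst, replace $q$ by

$$q^+=\Theta(q,\tilde R,\ell_j,\ell_j(q)-t).$$

By Lemma II.5, with $c_1$ chosen to serve this family as well, some $t\in[\delta/2,\delta]$ gives $|\zeta[q^+]|\ge c_1|\zeta[q]|$.

The bursts of a round move $q$ by only $O(K\sqrt\varepsilon)$. Just before recentring, therefore, $\Delta\ge2\kappa^2\delta$ and $\ell_j$ is within $1/(2\kappa)$ of $(q-q_*)/\Delta$. Since $|q^+-q|\le\kappa t$ and $\ell_j(q^+-q)=-t$,

$$|q^+-q_*|^2\le\Delta^2-\Delta t+\kappa^2t^2\le(\Delta-t/4)^2.$$

The distance drops by at least $\delta/8$, which exceeds the drift over the round. Thus $\Delta\le4\kappa^2\delta$ at all times.

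*(c) Updating the masses.* After (a) and (b), $\tilde R\perp W_q$ by (14). The vector

$$\tilde R-\sum_{i>j}m_ie^{F(s_i(q)-s_j)}\beta$$

is therefore orthogonal to $W_q$. It was zero before the burst, so it is now $O(\delta)$. By (S), changes of size $O(\delta)$ in $m_{j+1},\dots,m_{j+J}$ cancel it. Each mass is changed at most $J$ times in the whole construction, and the implied constants use only $m_i\le3$. Hence (15) holds before step $j+1$.

The construction thus continues indefinitely, and $R$ is bounded by (15) and (16). After $j$ steps, (17) and part (b) give

$$|\zeta|\ge c\,c_1^{\,j/K+1}\big(1-O(\sqrt\varepsilon)\big)^j\,|\zeta(0)[q_*]|.$$

Since $s_j\ge c(j-1)$, taking $K$ large and then $\varepsilon$ small makes the decay rate of this bound less than $a-a'$. Now (10) gives (8). None of these choices depends on $L_i$ or $M_i$. By Lemma II.2, this case includes every $d<n^2/2$, which proves the last assertion. ∎

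## III. Some Remarks on Observer Design at the Minimal Order

The bound is attained by the classical Kalman-type observer with forgetting [11], [12],

$$\begin{aligned}\dot P&=-\lambda P-A^TP-PA+g^2C^TC,\\ \dot{\hat x}&=A\hat x+u+gP^{-1}C^T(y-gC\hat x).\end{aligned}\tag{18}$$

Its convergence is well known, and the short proof is included along with the count of states.

**Lemma III.1.** *Under the Assumption, let $\lambda>\max(0,-2a)$. Then (18) can be realized in the form (3)–(4) with $d=n^2/2+1$. For every PE gain and every positive definite initial state of this realization, $|x-\hat x|=O(e^{-\lambda t/2})$, with a constant depending on the gain and the initial data.*

*Proof.* Let $\mathcal V$ be the span of the matrices $e^{-A^Ts}C^TCe^{-As}$. It contains $C^TC$ and is invariant under $P\mapsto-\lambda P-A^TP-PA$. The eigenvalues of this map have real part $-\lambda-2a<0$.

The dimension of $\mathcal V$ equals that of the span of all products of two elements of $\mathcal Q$. These products contain the frequencies $0$, $\pm2\omega_j$, and $\pm\omega_i\pm\omega_j$ for $i<j$. Their number is

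$$1+2N+2N(N-1)=n^2/2+1.$$

Restrict $P$ to $\mathcal V$. As in (7), observability and PE make every steady state positive definite, so the observer gain is continuous on $\mathcal R\times[0,1]$. They also give $\inf_{t\ge0}\lambda_{\min}(P(t))>0$ when $P(0)>0$. With $e=x-\hat x$,

$$\frac d{dt}\,e^TPe=-\lambda\,e^TPe-g^2(Ce)^2,$$

and the estimate follows. ∎

**Corollary III.1.** *Under the Assumption, fix any $a'<a$. Require of an observer (3)–(4) that all solutions of (5), with $R=R_g$, be $O(e^{a't})$ for every PE gain. The least filter order of such an observer is exactly $n^2/2+1$. The answer is unchanged if the requirement is imposed only for smooth periodic PE gains.*

*Proof.* Combine Theorem II.1 with Lemma III.1 for sufficiently large $\lambda$. ∎

The following features of the result deserve mention.

- There is no gradual trade-off between order and guaranteed rate. With $n^2/2$ filter states, no improvement on the open-loop rate can be guaranteed. With one more, every rate can.
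- Auxiliary states $\chi$ driven by the innovation do not reduce the requirement, however many are used.
- A single-output plant is one block of the canonical form in [1], for which that paper uses a single scalar filter.

## IV. Flexible Structure with a Shared Transducer

Consider ten undamped modes observed through one intermittently available transducer,

$$\ddot\theta_j+\omega_j^2\theta_j=u_j,\qquad y=g(t)\sum_{j=1}^{10}\theta_j,$$

where the $\omega_j$ are the square roots of the first ten primes. The Assumption holds with $n=20$ and $a=0$.

A natural derivative-free design keeps the filter (2) and estimates $\dot g,\dots,g^{(19)}$ from a chain of nineteen first-order lags. Any observer gain that is polynomial in $g$, $1/R$ and these estimates fits (3)–(4) with $d=20$.

By Theorem II.1, for every $\sigma>0$ some smooth periodic schedule holds the decay rate of such an observer below $\sigma$, whatever bandwidths were chosen. If $A$ is replaced by $A+aI$ with $a>0$, some schedule makes the observer diverge. The same conclusions hold for every linear bank with up to 200 states. The observer (18), with 201 filter states, attains any prescribed rate for every PE schedule.

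## V. Concluding Remarks

This article determines the exact filter order needed by derivative-free observers of the form (3)–(4) for single-output plants of even order $n\ge4$ whose eigenvalues have a common real part and rationally independent frequencies. That order is $n^2/2+1$, the order of the Kalman-type information equation once its redundant states are removed.

The lower bound rests on two facts. A smaller bank generally has too few impulse responses divisible by a plant output, and a zero of that output can then be moved along with each measurement burst. The one borderline case, a bank with no real pole, is defeated by weak excitation.

The proof uses the linearity of the filter and the independence of the frequencies. It does not settle the order needed by nonlinear filters, by banks tuned to known excitation constants, or by observers that use some but not all of the first $n-1$ derivatives of the gain.

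## References

[1] S. Srikant and M. R. Akella, "Stabilizing controllers for multi-input, singular control gain systems," arXiv:1410.4408, 2014.

[2] S. Srikant and M. R. Akella, "Persistence filters for estimation: Applications to control in shared-sensing reversible transducer systems," *J. Dyn. Syst. Meas. Control*, vol. 134, 2012.

[3] A. P. Morgan and K. S. Narendra, "On the uniform asymptotic stability of certain linear nonautonomous differential equations," *SIAM J. Control Optim.*, vol. 15, 1977.

[4] A. Chaillet, Y. Chitour, A. Loría and M. Sigalotti, "Uniform stabilization for linear systems with persistency of excitation: The neutrally stable and the double integrator cases," *Math. Control Signals Systems*, vol. 20, 2008.

[5] Y. Chitour and M. Sigalotti, "On the stabilization of persistently excited linear systems," *SIAM J. Control Optim.*, vol. 48, 2010; arXiv:0810.2122.

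[6] Y. Ran-Milo, A. Assos and E. Hazan, "A memory efficient unified algorithm for online learning of linear dynamical systems," arXiv:2607.02050, 2026.

[7] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, 1992.

[8] D.-L. Wang and P. Wang, "Discrete isoperimetric problems," *SIAM J. Appl. Math.*, vol. 32, 1977.

[9] J. F. Ritt, "On the zeros of exponential polynomials," *Trans. Amer. Math. Soc.*, vol. 31, 1929.

[10] N. Roytwarf and Y. Yomdin, "Bernstein classes," *Ann. Inst. Fourier*, vol. 47, 1997.

[11] G. Bornard, N. Couenne and F. Celle, "Regularly persistent observers for bilinear systems," in *New Trends in Nonlinear Control Theory*, Springer, 1989.

[12] H. Hammouri and J. de Leon Morales, "Observer synthesis for state-affine systems," *Proc. 29th IEEE Conf. Decision and Control*, 1990.
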